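# A Short Proof of the Preemptive Bound for Single-machine Scheduling with Family Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schutten, Van de Velde and Zijm (1996) bound the optimal maximum lateness on a single machine with release dates and family setup times by replacing setups with setup jobs and allowing preemption. They prove that, for the setup jobs their tests produce, the earliest due date rule solves the resulting problem in $O(n\log n)$ time. We give a simpler proof of this theorem. Optimality follows from a single count of work, a variant of the classical critical-interval argument that applies with the precedence constraints in place. The proof modifies no dates, transforms no schedule, and needs no analysis of the precedence graph.

*(Scheduling; Maximum Lateness; Family Setup Times; Setup Jobs; Preemption)*

## 1. Introduction

A machine that must be set up whenever it changes from one family of jobs to another saves time by running long batches, but long batches keep urgent jobs of other families waiting. A branch-and-bound algorithm for this trade-off needs a lower bound that is fast and still takes the setups into account.

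Formally, an instance $I$ of $1|r_j,s_i|L_{\max}$ has $n$ jobs, to be processed one at a time and without interruption from time 0 onwards. Job $J_j$ has a processing time $p_j>0$, a release date $r_j$, and a due date $d_j$. The jobs are divided into families $\mathcal F_1,\dots,\mathcal F_m$. They are processed in batches, each drawn from one family $\mathcal F_i$ and opened by a setup of length $s_i\ge 0$. A setup may take place before the jobs of its batch are released. All data are integers. If a schedule $\sigma$ completes $J_j$ at time $C_j(\sigma)$, then $J_j$ has lateness $L_j(\sigma)=C_j(\sigma)-d_j$. The aim is to minimize $L_{\max}(\sigma)=\max_j L_j(\sigma)$, and $L^*_{\max}(I)$ denotes the minimum.

Schutten, Van de Velde and Zijm (1996), henceforth SVZ, relax this NP-hard problem by dropping the setup times and representing some of the setups by *setup jobs* with precedence relations. Our subject is their Theorem 6: the preemptive version of the relaxation, $1|r_j,\textit{setup-prec},\textit{pmtn}|L_{\max}$, is solved in $O(n\log n)$ time by Horn's (1974) rule, which always processes an available job with the earliest due date.

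SVZ pass to the transitive reduction of the precedence graph, list its structural properties, modify the release dates along it, and check that the rule is then feasible. They establish optimality by repeated exchanges, each of which also moves successors of the displaced job. The textbook route first solves the problem for independent jobs, and then reduces to that case by modifying the dates and checking that the rule obeys the precedence constraints; see Lenstra and Shmoys (2020, Chapter 3). The shortest proof we know for independent jobs is the critical-interval argument (cf. Carlier 1982). It finds an interval filled with urgent jobs, *all* of which are released within that interval.

Our observation is that only the unfinished urgent jobs *without an unfinished predecessor* have to be released within the interval. The others wait for these in any feasible schedule. With this change, the argument for independent jobs proves the whole optimality statement, and the reduction can be omitted. For the running time, it suffices that the predecessors of each job form a prefix of a sorted list.

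The counting idea is classical, and it also underlies the block decomposition of Baker et al. (1983). Running the earliest due date rule on the jobs whose predecessors are finished goes back to Błażewicz (1976), whose original proof we have not been able to consult. We therefore claim no novelty for the rule or for its optimality. What we offer is the shorter derivation of the theorem of SVZ.

In §2, we define the setup jobs and recall why they give a lower bound. We prove optimality in §3 and the time bound in §4, and we conclude in §5. No result from the literature is used without proof.

## 2. The Setup Jobs

The jobs of $I$ are called *real* jobs. We write $J_j\prec J_k$, and call $J_j$ a *predecessor* of $J_k$, if it is directly prescribed that $J_j$ be completed before $J_k$ starts.

### 2.1. Preliminaries

Let $\mathcal A$ and $\mathcal B\neq\emptyset$ be disjoint subsets of a family $\mathcal F_i$. The setup job $J_s$ for the pair $(\mathcal A,\mathcal B)$ has

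$$p_s=s_i,\qquad r_s=\min_{J_j\in\mathcal F_i\setminus\mathcal A}r_j-s_i,\qquad d_s=\min_{J_b\in\mathcal B}(d_b-p_b),$$

with $J_a\prec J_s$ for all $J_a\in\mathcal A$ and $J_s\prec J_b$ for all $J_b\in\mathcal B$. A schedule for $I$ *separates* the pair if it processes all of $\mathcal A$ before all of $\mathcal B$ and no batch meets both sets.

The next theorem explains the purpose of setup jobs and is not needed in §§3–4. For one pair, it is Theorem 1 of SVZ, and the argument is essentially theirs.

**THEOREM 1.** *Suppose that some optimal schedule for $I$ separates every pair in a given collection. Suppose also that, for any two pairs from the same family, the set $\mathcal B$ of one meets the set $\mathcal A$ of the other. Obtain $I'$ from $I$ by dropping the setup times and adding the setup jobs for these pairs. Then $L^*_{\max}(I')\le L^*_{\max}(I)$.*

**PROOF.** In that schedule, delay each setup until it ends at the start of its batch. For each pair, let $J_s$ replace the setup of the first batch that meets $\mathcal B$. The remaining setups become idle time.

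By separation, $J_s$ follows $\mathcal A$ and precedes $\mathcal B$. Hence two setup jobs of one family lie on opposite sides of some real job, and no setup is used twice. The first job of the batch belongs to $\mathcal F_i\setminus\mathcal A$, so $J_s$ starts no earlier than $r_s$. Finally, if $J_b\in\mathcal B$ attains the minimum in $d_s$, then $L_s\le (C_b-p_b)-(d_b-p_b)=L_b$. $\square$

### 2.2. The Relaxed Problem

Let $ub$ be an integer with $L^*_{\max}(I)<ub$, and put $\bar d_j=d_j+ub-1$. Since $r_j+p_j-d_j\le L^*_{\max}(I)$, every real job satisfies

$$r_j+p_j\le \bar d_j. \tag{1}$$

List the jobs of each family by nondecreasing release date. Besides the real jobs, an instance of $1|r_j,\textit{setup-prec},\textit{pmtn}|L_{\max}$ contains setup jobs of the three kinds constructed in §2 of SVZ.

- An *initial* setup job is the setup job for a pair $(\emptyset,\mathcal F_i)$.
- A *separating* setup job is the setup job for a pair in which $\mathcal A$ is a prefix and $\mathcal B$ a suffix of the list of $\mathcal F_i$, and
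$$\bar d_a+s_i\le r_b\qquad\text{for all }J_a\in\mathcal A,\ J_b\in\mathcal B. \tag{2}$$
- An *unrelated* setup job has no precedence relations. Its parameters play no role below.

Condition (2) is no additional restriction. It is contained in the hypotheses of each of the three tests by which SVZ derive separating setup jobs (their Theorems 2–4), and their proof of Theorem 6 relies on it as well.

The relation $\prec$ is acyclic, because $J_a\prec J_s\prec J_b$ places $J_a$ before $J_b$ in the list of their family. Let $N$ be the total number of jobs. SVZ work with at most $n$ setup jobs, so that $N\le 2n$. They also require the setup jobs to be mutually consistent, which we shall not need.

## 3. The Lower Bound

Optimality depends on one property only: a predecessor is never due later than its successor. This follows from the next inequality, which is Lemma 1 of SVZ. We include its short proof.

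**LEMMA 1.** *In the relaxed problem of §2.2, $J_j\prec J_k$ implies $d_j+p_k\le d_k$.*

**PROOF.** For $J_s\prec J_b$, this holds by the definition of $d_s$. For $J_a\prec J_s$, conditions (2) and (1) give $\bar d_a+s_i\le r_b\le\bar d_b-p_b$ for all $J_b\in\mathcal B$. Subtract $ub-1$ and minimize over $\mathcal B$. $\square$

### 3.1. Optimality of Horn's Rule

A job is *available* if it is released and unfinished and all its predecessors are finished. Horn's rule takes a decision at time 0 and whenever a job is released or completed. It selects an available job with the smallest due date, breaking ties arbitrarily, and leaves the machine idle if no job is available. A job of length zero is completed as soon as it is selected. The resulting schedule is feasible by definition.

**THEOREM 2.** *Horn's rule yields an optimal schedule for every instance of $1|r_j,\textit{setup-prec},\textit{pmtn}|L_{\max}$.*

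**PROOF.** Let $\pi$ be the schedule of the rule, and let $\sigma$ be any feasible schedule. Fix a job $J_j$, and call a job *urgent* if its due date is at most $d_j$. By Lemma 1, predecessors of urgent jobs are urgent.

Take the smallest $t\in[0,C_j(\pi)]$ such that $\pi$ is busy with urgent jobs throughout $(t,C_j(\pi))$. Let $\mathcal U$ be the set of urgent jobs that $\pi$ completes at time $t$ or later. Then $\mathcal U$ contains $J_j$ and has total processing time at least $C_j(\pi)-t$.

We claim that $\sigma$ starts no job of $\mathcal U$ before $t$. This is clear if $t=0$. If $t>0$, then just before $t$ the rule processes no urgent job, so none is available. At that moment, a job of $\mathcal U$ with no predecessor in $\mathcal U$ is unfinished, while all its predecessors are finished. It is therefore not yet released, and its release date is at least $t$. Every other job of $\mathcal U$ follows such a job through a chain of precedence relations. This proves the claim.

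Consequently, $\sigma$ completes some job of $\mathcal U$ at time $C_j(\pi)$ or later. That job is due no later than $d_j$, so $L_{\max}(\sigma)\ge L_j(\pi)$. As $J_j$ was arbitrary, $L_{\max}(\sigma)\ge L_{\max}(\pi)$. $\square$

A small example shows where this departs from the argument for independent jobs. Take one family with setup time 1, let $ub=1$, and let $J_1,\dots,J_4$ have

$$(r_j,p_j,d_j)=(1,1,2),\ (3,1,4),\ (3,1,6),\ (6,1,7).$$

Add the initial setup job and the setup job $J_s$ for $(\{J_1,J_2\},\{J_4\})$, which has $r_s=2$ and $d_s=6$. The rule leaves $(2,3)$ idle, because $J_s$ waits for $J_2$. For $j=4$, the proof uses the interval $(3,7)$. Job $J_s$ is processed in this interval but released before it, so the classical argument does not apply as it stands. The proof above needs only that $J_s$ follows $J_2$.

### 3.2. The Rule with Modified Release Dates

SVZ run the rule in a slightly different form, and the same proof covers it. They first raise the release dates, without changing the set of feasible schedules, until $J_j\prec J_k$ implies $r_j+p_j\le r_k$. They then select among all released unfinished jobs.

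An unfinished predecessor of the selected job would also be released and, by Lemma 1, would have been preferred. (A tie is possible only between a setup job of length zero and a real predecessor, and must then be broken in favor of the real job.) The selected job is thus available in our sense, and their schedule is a run of our rule on the modified instance. Once Lemma 1 is known, the proof of Theorem 2 holds for arbitrary release dates, so this schedule is optimal too.

## 4. Implementation

It remains to recognize quickly when a job becomes available.

**THEOREM 3.** *On an instance of $1|r_j,\textit{setup-prec},\textit{pmtn}|L_{\max}$ with $N$ jobs in total, Horn's rule can be run in $O(N\log N)$ time. With at most $n$ setup jobs, this is $O(n\log n)$.*

**PROOF.** Keep two lists for each family. The first holds its real jobs, ordered as in §2.2. The second holds its initial and separating setup jobs, ordered by the position at which their suffix $\mathcal B$ begins. The predecessors of any job form a prefix of one of these lists. Sorting and binary search find all these prefixes in $O(N\log N)$ time.

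Attach each job to the last entry of its prefix; a job without predecessors is *unblocked* from the start. In each list, a pointer marks the end of the longest prefix of finished jobs. When the pointer reaches an entry, the jobs attached to it become unblocked. Pointers only move forward, so this takes $O(N)$ time in total.

Scan the release dates in sorted order. Insert a job into a heap keyed by due date once it is both released and unblocked, and delete it on completion. The heap then holds exactly the available jobs. There are $N$ insertions, $N$ deletions, and at most $2N+1$ decisions, each taking $O(\log N)$ time. $\square$

## 5. Conclusions

Theorems 2 and 3 together give Theorem 6 of SVZ in full, including setup jobs of length zero. Under the hypotheses of Theorem 1, the value computed by the rule is a lower bound on $L^*_{\max}(I)$, since allowing preemption cannot increase the optimum. We have not revisited the tests by which SVZ decide which setup jobs may validly be added.

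The proof uses two features of setup jobs. Due dates do not decrease along precedence relations, which gives optimality. Predecessor sets are prefixes, which gives the running time. The transitive reduction, the consistency of the setup jobs, the modification of release dates, and the exchange argument are all unnecessary for this theorem.

## References

Baker, K. R., E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, "Preemptive Scheduling of a Single Machine to Minimize Maximum Cost Subject to Release Dates and Precedence Constraints," *Operations Research*, 31 (1983), 381–386.

Błażewicz, J., "Scheduling Dependent Tasks with Different Arrival Times to Meet Deadlines," in E. Gelenbe and H. Beilner (Eds.), *Modelling and Performance Evaluation of Computer Systems*, North-Holland, Amsterdam, 1976, 57–65.

Carlier, J., "The One-machine Sequencing Problem," *European Journal of Operational Research*, 11 (1982), 42–47.

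Horn, W. A., "Some Simple Scheduling Algorithms," *Naval Research Logistics Quarterly*, 21 (1974), 177–185.

Lenstra, J. K. and D. B. Shmoys (Eds.), *Elements of Scheduling*, arXiv:2001.06005, 2020. Chapter 3, "Minmax Criteria," by E. L. Lawler, J. K. Lenstra and D. B. Shmoys.

Schutten, J. M. J., S. L. van de Velde and W. H. M. Zijm, "Single-machine Scheduling with Release Dates, Due Dates and Family Setup Times," *Management Science*, 42 (1996), 1165–1174.
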